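\documentclass[5p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Pclass}{\ensuremath{\mathsf{P}}}
\newcommand{\NL}{\ensuremath{\mathsf{NL}}}
\newcommand{\NC}{\ensuremath{\mathsf{NC}}}
\newcommand{\Gap}{\textsc{Gap-WCM}}
\newcommand{\cl}{\operatorname{cl}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\begin{frontmatter}
\title{Constructive Manipulation of Schulze Voting:\\ P-Completeness and a Parallel Approximation Threshold at One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that constructive weighted coalitional manipulation of the Schulze rule is \Pclass-complete, already with four non-manipulators, and that it is in \NL\ with three. Unless $\Pclass=\NC$, one third of the total voting weight is the exact threshold for approximate manipulation in parallel. A coalition holding a fixed share below one third cannot find winning votes in \NC, even if it is promised that one voter of weight one could make its candidate a winner. A coalition holding at least one third can find them in $\NC^2$ whenever a coalition that is lighter by a fixed fraction could succeed.
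\end{abstract}

\begin{keyword}
computational social choice; Schulze voting; P-completeness; parallel approximation
\end{keyword}

\end{frontmatter}

\section{Introduction}

The Schulze rule \cite{schulze} compares candidates by the strongest chains of majority victories between them. It is widely used, and it scales to very large candidate sets. From the majority margins, its winners can be computed in nearly quadratic time \cite{sornat}. They can also be computed in parallel, as Csar, Lackner and Pichler \cite{csar} showed that winner determination is \NL-complete.

Whether complexity can obstruct strategic voting \cite{btt,csl} has been studied for this rule in a series of papers. Parkes and Xia \cite{parkes} observed that one additional voter can make a candidate the unique winner exactly if that candidate is a winner already. Gaspers {\em et al.} \cite{gaspers} pointed out that this argument does not extend to the nonunique-winner model, and solved unweighted coalitional manipulation in polynomial time by a fixed-point computation. For the weighted problem (WCM), the algorithms in \cite{gaspers,hlm} required parameters such as the number of candidates to be bounded. M\"uller and Kosub \cite{mk} removed these restrictions and placed constructive WCM in \Pclass\ in both winner models. Their algorithm alternates between two update rules until neither applies. To our knowledge, the only complexity-class lower bound known for the problem is the \NL-hardness that it inherits from winner determination.

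We show that the M\"uller--Kosub bound is exact: WCM is \Pclass-complete. We then determine when approximation allows a parallel algorithm. Let $m$ be the number of candidates, $N$ the weight of the non-manipulators, and $\mu$ the least coalition weight that can make the preferred candidate a winner.
\begin{itemize}
\item For constants $0<\alpha<\beta<1$, distinguishing $\mu\le\alpha N$ from $\mu>\beta N$ is \Pclass-hard if $\beta<1/2$ and is in \NL\ if $\beta\ge 1/2$. A coalition of weight $N/2$ holds one third of the total weight. For $\alpha=\beta$ the problem is always \Pclass-complete (Theorem~\ref{thm:main}).
\item For every fixed $\varepsilon>0$, it is \Pclass-hard to approximate $\mu$ within a factor $m^{1-\varepsilon}$, whereas a factor $m-1$ is achievable in $\NC^2$ (Corollary~\ref{cor:hard} and Proposition~\ref{prop:linear}).
\item In both winner models, WCM is \Pclass-complete with four non-manipulators and in \NL\ with at most three (Theorem~\ref{thm:few}).
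\end{itemize}
Hence, unless $\Pclass=\NC$, Schulze elections can be counted efficiently in parallel but cannot in general be manipulated that way.

Several ingredients are known. Lemma~\ref{lem:tower} restates the certificate of \cite{gaspers,mk} in terms of level sets. The fixed point at a single level is of the kind that arises in almost-sure reachability \cite{dahk}, and circuits were simulated by Markov decision processes in \cite{pt}. Building majority graphs from pairs of voters who agree on a prescribed partial order is a method of Bachmeier {\em et al.} \cite{bachmeier} that extends McGarvey's \cite{mcgarvey}. For background on parallel approximability, see \cite{diaz}.

\section{The Schulze voting rule}

{\em Voting.}
An election has a set $X$ of $m\ge2$ candidates. Each voter casts a strict linear order on $X$ and has a positive integer weight, written in binary. An instance of WCM consists of the votes and weights of the non-manipulators, the weights of the manipulators, and a preferred candidate $c$. It asks whether the manipulators can vote so that $c$ becomes a winner (nonunique-winner model) or the only winner (unique-winner model). We write $N\ge1$ for the total weight of the non-manipulators.

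\bigskip

{\em Weighted majority graph.}
For $x\ne y$, the {\em margin} $\omega(x,y)$ of the edge $(x,y)$ is the weight of the non-manipulators who prefer $x$ to $y$ minus the weight of those who prefer $y$ to $x$. An integer is a {\em level} if it has the parity of $N$. Every margin is a level between $-N$ and $N$. For a level $t$, let $G_t$ be the digraph on $X$ formed by the edges of margin at least $t$. An edge $(x,y)$ {\em enters} a set $A$ if $x\notin A$ and $y\in A$. A digraph is {\em semicomplete} if any two vertices are joined by an edge in at least one direction. Since $\omega(x,y)=-\omega(y,x)$, the graph $G_t$ is semicomplete for every level $t\le1$.

\bigskip

{\em Schulze method.}
The strength of a path is its least margin, and $S(x,y)$ is the greatest strength of an $(x,y)$-path. Candidate $c$ is a {\em winner} if $S(c,x)\ge S(x,c)$ for all $x\ne c$. We write $\omega'$ and $S'$ for the margins and strengths after the manipulators' votes have been added.

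\bigskip

{\em Complexity.}
All reductions use logarithmic space. We call a function {\em \NL-computable} if it can be computed in logarithmic space with an \NL\ oracle. Margins, reachability and distances in digraphs are examples. Such functions are closed under composition and lie in $\NC^2$, and \NL-computable predicates lie in \NL\ \cite{immerman,szelepcsenyi}.

A {\em circuit} is an acyclic digraph of AND and OR gates, listed in topological order, whose edges are called {\em wires}. Exactly two gates have no incoming wire: an AND gate $\top$, which is true, and an OR gate $\bot$, which is false. Every wire joins gates of different types. The last gate is the output and is an OR gate other than $\bot$. The circuit is {\em true} if its output is. Any monotone circuit can be put in this form by merging its constant inputs and inserting gates of fan-in one.

We rely on the following published results.

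\begin{proposition}\label{prop:known}
\leavevmode
\begin{enumerate}
\item {\em \cite{parkes}} Candidate $c$ is the unique winner if and only if $S(c,x)>S(x,c)$ for all $x\ne c$.
\item {\em \cite{csar}} Deciding whether $c$ is a winner is \NL-complete.
\item {\em \cite{mk}} WCM is in \Pclass\ in both winner models.
\item {\em \cite{goldschlager,ghr}} Deciding whether a circuit is true is \Pclass-complete.
\end{enumerate}
\end{proposition}

\section{Constructive Weighted Coalitional Manipulation with a Gap}\label{sect:gap}

Let $\mu$ be the least integer $W\ge0$ such that some coalition of total weight $W$ can make $c$ a winner. We have $\mu\le N$, because a coalition can cancel every vote by its reverse. By Lemma~\ref{lem:tower} below, a nonempty coalition of weight $W$ can make $c$ a winner exactly if $W\ge\mu$, and the unique winner exactly if $W\ge\mu+1$. Thus $\mu$ governs both winner models. For rational constants $0<\alpha\le\beta<1$, we study the following promise problem.

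\bigskip

\noindent
\begin{tabular}{p{.15\linewidth}p{.77\linewidth}}
\textsl{Problem:} & $\Gap(\alpha,\beta)$ \\
\textsl{Instance:} & Candidates $X$, weighted votes of the non-manipulators, and $c\in X$, such that $\mu\le\alpha N$ or $\mu>\beta N$ \\
\textsl{Task:} & Decide whether $\mu\le\alpha N$
\end{tabular}

\bigskip

The problem is in \Pclass\ by Proposition~\ref{prop:known}. Our main theorem classifies it for all values of the constants.

\begin{theorem}\label{thm:main}
Let $0<\alpha\le\beta<1$ be rational.
\begin{enumerate}
\item If $\beta<1/2$, then $\Gap(\alpha,\beta)$ is \Pclass-hard.
\item If $\beta\ge1/2$ and $\alpha<\beta$, then it is solvable in \NL.
\item If $\alpha=\beta$, then it is \Pclass-hard.
\end{enumerate}
The hardness results hold even if all weights are $1$.
\end{theorem}

The threshold arises as follows. A coalition of weight $W$ raises some margins by $W$ and lowers others by $W$, so it can bridge a difference of $2W$. If $2W\ge N$, it can bridge the whole range of positive margins, and only the levels $t\le1$ remain to be dealt with. There $G_t$ is semicomplete, which lets us shortcut the fixed-point computation at any one level. If $2W$ is a fixed fraction smaller than $N$, the positive levels matter, and they can simulate any circuit.

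Subsection~\ref{sub:tower} sets up the certificates used in all proofs. The three parts of Theorem~\ref{thm:main} are then Corollary~\ref{cor:hard} in Subsection~\ref{sub:below}, Corollary~\ref{cor:easy} in Subsection~\ref{sub:above}, and Lemma~\ref{lem:exact} in Subsection~\ref{sub:exact}.

\subsection{Towers of cores}\label{sub:tower}

{\em Notation.}
For a level $t$ and an integer $W\ge0$, a {\em $(t,W)$-core} is a set $A\subseteq X$ with $c\in A$ such that
\begin{itemize}
\item[(C1)] every member of $A$ is reachable from $c$ in the induced subgraph $G_t[A]$, and
\item[(C2)] no edge of $G_{t+2W}$ enters $A$.
\end{itemize}
A {\em $W$-tower} is a family of $(t,W)$-cores $A_t$, one for each level $t$, with $A_t\supseteq A_{t+2}$. Necessarily $A_t=X$ for $t\le-N-2W$ and $A_t=\{c\}$ for $t>N$. Every $W$-tower is also a $(W+1)$-tower.

Conditions (C1) and (C2) correspond to the two rules of M\"uller and Kosub \cite{mk}. The next lemma is essentially their characterization. That identical votes suffice was shown earlier for the nonunique-winner model in \cite{gaspers,menton}. We include a proof for completeness.

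\begin{lemma}\label{lem:tower}
\leavevmode
\begin{enumerate}
\item If a coalition of weight $W$ can make $c$ a winner, then a $W$-tower exists. If $W\ge1$ and it can make $c$ the unique winner, then a $(W-1)$-tower exists.
\item Every $W$-tower yields a vote that makes $c$ a winner when cast by all members of a coalition of weight $W'\ge W$, and the unique winner if $W'>W$.
\end{enumerate}
In particular, $\mu\le W$ if and only if a $W$-tower exists.
\end{lemma}

\begin{proof}
1. Put $\delta=0$ for the first claim and $\delta=2$ for the second. All values of $\omega'$ have the same parity, so $S'(c,x)\ge S'(x,c)+\delta$ for all $x\ne c$. Define
\[A_t=\{c\}\cup\{\,x\ne c \mid S'(x,c)\ge t+W-\delta\,\}.\]
These sets are nested. Each $x\in A_t\setminus\{c\}$ is the end of a path from $c$ of $\omega'$-strength at least $t+W$. As $|\omega'-\omega|\le W$, this path lies in $G_t$. Its vertices can reach $c$ by way of $x$, so they lie in $A_t$. An edge $(y,x)$ entering $A_t$ has $\omega'(y,x)<t+W-\delta$, since otherwise $y\in A_t$. Hence $\omega(y,x)<t+2W-\delta$, and $A_t$ is a $(t,W-\delta/2)$-core.

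2. Let $U(x)=\max\{t\mid x\in A_t\}$ for $x\ne c$, and let $U(c)=\infty$. Rank the candidates by decreasing $U$. Among candidates with $U(x)=t$, rank by increasing distance from $c$ in $G_t[A_t]$, and break remaining ties by index.

Let $x\ne c$ and $t=U(x)$. The predecessor $y$ of $x$ on a shortest $(c,x)$-path in $G_t[A_t]$ has $U(y)\ge t$ and is ranked above $x$, so $\omega'(y,x)\ge t+W'$. Induction along the vote gives $S'(c,x)\ge t+W'$. On the other hand, every $(x,c)$-path has an edge entering $A_{t+2}$. By (C2) and parity its margin is at most $t+2W$, and all manipulators vote against it. Thus $S'(x,c)\le t+2W-W'$, and both claims follow.
\end{proof}

\subsection{Coalitions below one third}\label{sub:below}

{\em Construction.}
Given a circuit $C$ and integers $J\ge1$ and $\ell\ge2$, we build a digraph $H=H(J,\ell)$, whose vertices will be the candidates.
\begin{itemize}
\item Take $J$ copies of $C$ and merge all their gates $\top$ into one AND gate $c$.
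\item For $j<J$, identify the output of copy $j$ with the gate $\bot$ of copy $j+1$. Call $z$ the gate $\bot$ of copy~$1$.
\item Add a wire from the output of copy $J$ to $c$, and count it as part of copy $J$.
\item Replace each wire by a directed path of $\ell$ arcs. The new vertices are the {\em inner} vertices of the wire.
\end{itemize}
The graph $H-c$ is acyclic. The last arc of a wire that ends in an OR gate is {\em weak}. All other arcs are {\em strong}.

Let $X_j$ consist of the vertices of copy $j$ other than its gates $\top$ and $\bot$. These sets partition $X\setminus\{c,z\}$. Let $T_j\subseteq X_j$ consist of the gates that are true in $C$ and the inner vertices of wires whose tail is true in $C$. Finally, put
\[Y_j=\{c\}\cup T_j\cup X_{j+1}\cup\dots\cup X_J .\]

\begin{lemma}\label{lem:true}
Let $C$ be true and $1\le j\le J$. Then every vertex of $Y_j$ is reachable from $c$ in $H[Y_j]$ along arcs of copies $j,\dots,J$, and every arc entering $Y_j$ is a weak arc of copy~$j$.
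\end{lemma}

\begin{proof}
The output of copy $j$ lies in $T_j$. Hence $c$ and the vertices of $X_{j+1},\dots,X_J$ have all their in-neighbors in $Y_j$. An inner vertex or AND gate in $T_j$ has all its in-neighbors in $T_j\cup\{c\}$, and an OR gate in $T_j$ has at least one in-neighbor in $T_j$. This proves the second claim. It also shows that each vertex of $Y_j\setminus\{c\}$ has an in-neighbor in $Y_j$. Following such in-neighbors backwards uses only arcs of copies $j,\dots,J$ and must end in $c$.
\end{proof}

\begin{lemma}\label{lem:false}
If $C$ is false, then no set $A\ni c$ has both of the following properties:
\begin{itemize}
\item[(a)] no strong arc enters $A$;
\item[(b)] for each OR gate $g\in A$, the set $A$ contains an inner vertex of a wire that ends in $g$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a vertex false if it lies outside $\{c\}\cup T_1\cup\dots\cup T_J$. As $C$ is false, the gate $\bot$ of every copy is false in this sense. Therefore each false inner vertex and each false AND gate receives a strong arc from a false vertex. Moreover, all inner vertices of wires that end in a false OR gate are false.

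Suppose $A$ satisfies (a) and (b). By (a) it contains the in-neighbor of $c$, which is false. By (a) and (b), every false vertex of $A$ is reachable in $H-c$ from another false vertex of $A$. This is impossible in a finite acyclic graph.
\end{proof}

{\em Votes.}
Let $F$ arise from $H$ by deleting at least one arc of every wire. Each component of $F$ is either a directed path of inner vertices, or a gate together with some paths leading into it and some paths leading out of it. We define two votes from $F$. The first lists the components one after another, in any order that we choose. Within the component of a gate it lists the incoming paths, then the gate, then the outgoing paths. Every path is listed in its own direction. The second vote is formed in the same way, but with the order of the components, the order of the incoming paths, and the order of the outgoing paths all reversed. Both votes prefer $u$ to $v$ if $F$ has a directed $(u,v)$-path, and they disagree on every pair that no directed path of $F$ joins.

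Now let $\ell,R\ge2$, put $K=(\ell-1)R$, and take $H=H(K-1,\ell)$. For $q=1,\dots,\ell R$, obtain $F_q$ from $H$ by deleting
\begin{itemize}
\item the $\lceil q/R\rceil$-th arc of every wire, and
\item the weak arcs of all copies $j<q$.
\end{itemize}
The non-manipulators cast the two votes of each $F_q$, all with weight $1$. Thus $N=2\ell R$. If $p(u,v)$ counts the indices $q$ for which $F_q$ has a directed $(u,v)$-path, then
\begin{equation}\label{eq:margin}
\omega(u,v)=2p(u,v)-2p(v,u).
\end{equation}

\begin{lemma}\label{lem:gap}
In this election, $\mu\le1$ if $C$ is true, and $\mu\ge K=(1-1/\ell)N/2$ if $C$ is false.
\end{lemma}

\begin{proof}
A strong arc survives in exactly $K$ of the graphs $F_q$. A weak arc of copy $j$ survives exactly for $q\le j$, because these $q$ satisfy $\lceil q/R\rceil<\ell$. Every cycle of $H$ runs through at least two whole wires, so $p(v,u)=0$ for each arc $(u,v)$. By \eqref{eq:margin}, strong arcs have margin $2K$ and weak arcs of copy $j$ have margin $2j$. Distinct gates never share a component, so $\omega(c,z)=0$.

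Let $C$ be true. Put $A_t=X$ for $t\le0$, $A_{2j}=Y_j$ for $1\le j<K$, and $A_t=\{c\}$ for $t\ge2K$. These sets are nested, and we check that they form a $1$-tower.
\begin{itemize}
\item Let $t\le0$. Every vertex is reachable in $H$ from $c$ or from $z$, and $(c,z)$ is an edge of $G_t$. This gives (C1), and (C2) is vacuous.
\item Let $t=2j$ with $1\le j<K$. Lemma~\ref{lem:true} gives (C1). By the same lemma, no arc of $F_q$ enters $Y_j$ when $q>j$. So each edge $(u,v)$ entering $Y_j$ has $p(u,v)\le j$ and hence margin below $t+2$.
\item Let $t\ge2K$. Every path to $c$ uses the only arc into $c$, so $\omega(u,c)\le2K<t+2$ for all $u\ne c$.
\end{itemize}

Let $C$ be false, and suppose that $\mu\le K-1$. Then there is a $(2,K-1)$-core $A$. By (C2), no strong arc enters $A$. By (C1), each OR gate $g\in A$ has $\omega(u,g)>0$ for some $u\in A$. Then some $F_q$ has a directed $(u,g)$-path, so $u$ is an inner vertex of a wire that ends in $g$. This contradicts Lemma~\ref{lem:false}.
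\end{proof}

\begin{corollary}\label{cor:hard}
Fix rationals $0<\alpha\le\beta<1/2$ and $0<\varepsilon<1$. The following hold even if all weights are $1$.
\begin{enumerate}
\item $\Gap(\alpha,\beta)$ is \Pclass-hard, already for a constant number of non-manipulators.
\item Unless $\Pclass=\NC$, no \NC\ algorithm finds votes that make $c$ a winner on all instances in which $\mu\le1$ and the coalition has weight $\lfloor\beta N\rfloor\ge1$.
\item Distinguishing $\mu\le1$ from $\mu>m^{1-\varepsilon}$ is \Pclass-hard.
\end{enumerate}
\end{corollary}

\begin{proof}
The election can be written down in logarithmic space if $\ell$ is constant and $R$ is polynomial in the size of $C$. For the first claim, fix $\ell,R\ge2$ with $(1-1/\ell)/2>\beta$ and $\alpha N\ge1$. For the second, run the supposed algorithm on these elections and test in \NL\ whether its output makes $c$ a winner. The test succeeds exactly if $C$ is true.

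For the third claim, let $C$ have $r-2$ wires, and take $\ell=2$ and $R=(2r)^{\lceil1/\varepsilon\rceil}$. Then $K=R$. Every vertex other than $z$ is the head of an arc, so $m\le2rK\le K^{1+\varepsilon}$. Hence $K>m^{1-\varepsilon}$.
\end{proof}

The exponent in the third claim is optimal. Let $d$ be the largest of $0$ and the numbers $(S(x,c)-S(c,x))/2$ for $x\ne c$. This integer is \NL-computable.

\begin{proposition}\label{prop:linear}
We have $d\le\mu\le(m-1)d$.
\end{proposition}

\begin{proof}
A coalition of weight $W$ changes each strength by at most $W$, which gives the lower bound. For the upper bound, put $W=(m-1)d$. Call a level $t$ {\em free} if no $x\ne c$ satisfies $S(c,x)<t\le S(x,c)$. At most $W$ levels are not free. For free $t$, the set $D_t=\{c\}\cup\{x\ne c\mid S(x,c)\ge t\}$ is a $(t,0)$-core, by the argument for the first part of Lemma~\ref{lem:tower}. For an arbitrary level $t$, let $t'$ be the least free level with $t'\ge t$, and put $A_t=D_{t'}$. Since $t\le t'\le t+2W$, this is a $W$-tower.
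\end{proof}

\subsection{Coalitions of at least one third}\label{sub:above}

A union of $(t,W)$-cores is a $(t,W)$-core. So if a set $Y$ contains such a core, it contains a largest one. This core can be found by enforcing (C2) and (C1) in turn, which may take many rounds. We show that in a semicomplete graph, two rounds suffice once a single candidate has been guessed.

\begin{lemma}\label{lem:semi}
Given $W$, a set $Y\subseteq X$, and a level $t$ for which $G_t$ is semicomplete, the largest $(t,W)$-core contained in $Y$, or the fact that there is none, is \NL-computable.
\end{lemma}

\begin{proof}
For $B\subseteq X$, let $\cl(B)\supseteq B$ be the set of candidates reachable from $B$ in $G_{t+2W}$. Let $\Phi(B)$ be the set of all candidates that are not reachable from $c$ in $G_t-\cl(B)$. Thus $\Phi(B)\supseteq\cl(B)$, and $\Phi(B)=X$ if $c\in\cl(B)$. The map $\Phi$ is monotone and \NL-computable, and $\Phi(\cl(B))=\Phi(B)$. Its fixed points are $X$ and the complements of the $(t,W)$-cores.

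Put $B_0=X\setminus Y$ and $B_j=\Phi(B_{j-1})$. This sequence increases to the least fixed point $B^*$ that contains $B_0$. The desired core is $X\setminus B^*$, and there is none if $B^*=X$. Let $I(v)$ be the set of in-neighbors of $v$ in $G_t$. We claim that $B^*$ is one of the sets
\begin{equation}\label{eq:list}
\Phi^2(B_0),\qquad \Phi^2(B_0\cup I(v))\quad(v\in X).
\end{equation}

For $j\ge1$, let $Z_j=B_j\setminus\cl(B_{j-1})$. No edge of $G_t$ leads from $X\setminus B_j$ to $Z_j$, since its head would be reachable from $c$ in $G_t-\cl(B_{j-1})$. If every $Z_j$ is empty, then $B^*=\cl(B_0)=\Phi^2(B_0)$.

Otherwise, let $i$ be the last index with $Z_i\ne\emptyset$. Then $B_{i+1}=\cl(B_i)$ and $B_{i+2}=B_{i+1}$, so $B^*=\Phi^2(B_{i-1})$. Choose $v\in Z_i$ and put $D=B_0\cup I(v)$. No edge leads from $X\setminus B_i$ to $v$, so $D\subseteq B_i\subseteq B^*$. For $1\le j<i$ we have $v\notin B_j$, so no edge leads from $v$ to $Z_j$. Because $G_t$ is semicomplete, it follows that $Z_j\subseteq I(v)$. From $B_j=\cl(B_{j-1})\cup Z_j$ we now obtain $B_{i-1}\subseteq\cl(D)$ by induction. Therefore
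\[B^*=\Phi^2(B_{i-1})\subseteq\Phi^2(D)\subseteq\Phi^2(B^*)=B^*,\]
which proves the claim.

All sets in \eqref{eq:list} contain $B_0$. Hence $B^*$ is the intersection of those among them that are fixed points of $\Phi$, and this intersection is \NL-computable.
\end{proof}

{\em Algorithm.}
Fix a rational $\varepsilon>0$. The input is an election and an integer $W\ge0$. Let $\tau=N\bmod2$, $h=\lfloor\varepsilon N\rfloor+1$ and $q=\lceil1/\varepsilon\rceil$. We examine only the levels $t_i=\tau-2h(q-i)$ for $0\le i\le q$. Since $hq>N$, we have $t_0\le-N$. Put
\[\widehat W=\max\{\,W+\lfloor\varepsilon N\rfloor,\ \lfloor N/2\rfloor\,\}.\]
\begin{enumerate}
\item Set $E_0=X$.
\item For $i=1,\dots,q$, let $E_i$ be the largest $(t_i,W)$-core contained in $E_{i-1}$. If there is none, report that $\mu>W$ and stop.
\item Set $A_t=X$ for $t\le t_0$, $A_t=E_i$ for $t_{i-1}<t\le t_i$, and $A_t=\{c\}$ for $t>\tau$. Output the vote that Lemma~\ref{lem:tower} derives from this family.
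\end{enumerate}

\begin{lemma}\label{lem:algo}
The output of the algorithm is \NL-computable. If it reports $\mu>W$, the report is correct. Otherwise its vote makes $c$ a winner when cast by a coalition of weight at least $\widehat W$, and the unique winner if that weight exceeds $\widehat W$.
\end{lemma}

\begin{proof}
Each $G_{t_i}$ is semicomplete, so Step~2 is a composition of constantly many applications of Lemma~\ref{lem:semi}. Step~3 needs only distances in the graphs $G_{t_i}[E_i]$ and sorting.

If $\mu\le W$, take a $W$-tower. By induction on $i$, its core at level $t_i$ is contained in $E_{i-1}$, so $E_i$ exists and contains that core. Thus Step~2 does not stop.

It remains to show that the family in Step~3 is a $\widehat W$-tower. It is nested. For $t\le t_0$, the graph $G_t$ is complete and $X$ is a core. For $t_{i-1}<t\le t_i$, we have $G_{t_i}\subseteq G_t$ and
\[t+2\widehat W\ge t_i-2(h-1)+2\widehat W\ge t_i+2W,\]
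so $E_i$ is a $(t,\widehat W)$-core. For $t\ge\tau+2$, we have $t+2\widehat W\ge N+2$, so $\{c\}$ is a $(t,\widehat W)$-core.
\end{proof}

\begin{corollary}\label{cor:easy}
\leavevmode
\begin{enumerate}
\item If $\beta\ge1/2$ and $\alpha<\beta$, then $\Gap(\alpha,\beta)$ is solvable in \NL.
\item For each fixed rational $0<\eta<1$, votes that make $c$ a winner are \NL-computable for any coalition whose weight $W'$ satisfies $W'\ge N/2$ and $\mu\le(1-\eta)W'$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, take $W=\lfloor\alpha N\rfloor$ and $\varepsilon=\beta-\alpha$. The algorithm certifies either $\mu>\alpha N$ or $\mu\le\widehat W\le\beta N$. For the second, take $W=\lfloor(1-\eta)W'\rfloor$ and $\varepsilon=\eta/2$. Then $\mu\le W$ and $\widehat W\le W'$.
\end{proof}

\subsection{Closing the gap}\label{sub:exact}

The algorithm needs some slack because it can afford only a constant number of levels. The next reduction shows that the slack cannot be removed unless $\Pclass=\NL$. It uses one level for each OR gate and passes truth values from level to level through the nesting of the cores.

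\begin{lemma}\label{lem:exact}
For every rational $0<\alpha<1$, deciding whether $\mu\le\alpha N$ is \Pclass-hard, even if all weights are $1$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_s$ be the OR gates of a circuit $C$ in topological order, so that $y_s$ is the output. The candidates are the gates of $C$ and a new candidate $c$. We add a wire $(y_s,c)$. For an even $Q\ge2s+2$, put $t_i=4i+2-Q$ and prescribe
\begin{align*}
\omega(x,y_i)&=t_i &&\text{for each wire $(x,y_i)$},\\
\omega(y_i,x)&=t_i+2Q &&\text{for each wire $(y_i,x)$},\\
\omega(c,y_i)&=t_i-2 &&\text{for $i<s$}.
\end{align*}
Every other pair has margin $Q$ in the direction of the vote $\sigma$ that lists $y_1,\dots,y_s$, then $c$, then the AND gates of $C$. Note that $-Q\le t_i-2<t_i\le Q$, and that only the wires $(y_i,x)$ have margin greater than $Q$.

The prescribed margins differ from those of $Q$ copies of $\sigma$ by even amounts that do not depend on $Q$. By McGarvey's construction \cite{mcgarvey}, they are realized by these copies and an even, polynomially bounded number $M$ of further votes, where $M$ does not depend on $Q$. Write $\alpha=a/b$, and choose $Q=2a(M+s+1)$ and $N=2b(M+s+1)$. The number $N-Q-M$ is even and positive, so we can reach $N$ voters by adding pairs of opposite votes. Now $\alpha N=Q$, and we show that a $Q$-tower exists exactly if $C$ is true.

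Let $C$ be true. Put $U(c)=\infty$. Put $U(y_i)=t_i$ if $y_i$ is true, and $U(y_i)=t_i-2$ if it is false. For an AND gate $x$ of $C$, let $U(x)$ be the least $U$-value of a false input of $x$, or $Q$ if $x$ is true. Define $A_t=\{v\mid U(v)\ge t\}$.

Each AND gate and each false OR gate $v$ of $C$ satisfies $\omega(c,v)\ge U(v)$. A true $y_i$ has a true input $x$, for which $U(x)=\omega(c,x)=Q\ge t_i=\omega(x,y_i)$. This proves (C1). For (C2), it suffices to show that $\omega(u,v)\le U(u)+2Q$ whenever $U(u)<U(v)$. As $U\ge-Q$, only the wires $(y_i,x)$ need to be checked. If $y_i$ is true, equality holds. If $y_i$ is false, then $x\ne c$ and $U(x)\le U(y_i)$.

Conversely, let $(A_t)$ be a $Q$-tower. We show by induction on $i$ that if $y_i$ is false, then $A_{t_i}$ contains neither $y_i$ nor the head of any wire leaving $y_i$. These wires have margin $t_i+2Q$, so by (C2) it suffices to exclude $y_i$. The only edges of $G_{t_i}$ that enter $\{y_1,\dots,y_i\}$ are the wires ending in $y_i$. So if $y_i\in A_{t_i}$, then by (C1) some input $x$ of $y_i$ lies in $A_{t_i}$. This gate is false and hence has a false input $y_j$ with $j<i$. By induction $x\notin A_{t_j}$, which contradicts $A_{t_i}\subseteq A_{t_j}$. This completes the induction. Since $c\in A_{t_s}$, the output $y_s$ must be true.
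\end{proof}

\section{Constructive Weighted Coalitional Manipulation with Few Non-Manipulators}\label{sect:few}

The same tools locate the number of non-manipulators at which the exact problem becomes hard.

\begin{theorem}\label{thm:few}
\leavevmode
\begin{enumerate}
\item WCM is \Pclass-complete for four non-manipulators of weights $2,2,2,1$ and a single manipulator, whose weight is $1$ in the nonunique-winner model and $2$ in the unique-winner model.
\item With at most three non-manipulators, WCM is in \NL\ in both models, for arbitrary weights and any number of manipulators.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemma~\ref{lem:tower} and Proposition~\ref{prop:known}, it suffices to construct an election in which $\mu\le1$ exactly if a given circuit $C$ is true. Take $H=H(1,2)$. Let $F$ keep only the last arc of each wire, and let $F'$ keep only the first arc. Both votes of $F$ get weight $2$. The first vote of $F'$ gets weight $2$ and the second gets weight $1$. Each component of $F'$ contains one gate. The first vote of $F'$ lists the components in the following order of their gates: the OR gates other than $z$, then $c$, then $z$, then the remaining AND gates.

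The votes of $F$ contribute $4$ to each last arc and nothing to other pairs. The votes of $F'$ contribute $3$ to each first arc. To every other pair they contribute $1$ in the direction of the first vote. This vote agrees with the last arc of a wire exactly if it lists the tail of the wire before the head, which is the case exactly if the head is an AND gate. Hence strong last arcs have margin $5$, all other arcs have margin $3$, and pairs not joined by an arc have margin $\pm1$. In particular, $\omega(c,z)=1$.

If $C$ is true, put $A_t=X$ for $t\le1$, $A_3=Y_1$, and $A_t=\{c\}$ for $t\ge5$. By Lemma~\ref{lem:true}, this is a $1$-tower. Conversely, if $\mu\le1$, there is a $(3,1)$-core $A$. By (C2), no strong last arc enters $A$. The graph $G_3$ equals $H$, so by (C1) every vertex of $A\setminus\{c\}$ has an in-neighbor of $H$ in $A$. Thus no first arc enters $A$, and property (b) of Lemma~\ref{lem:false} holds as well. By that lemma, $C$ is true.

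2. We decide whether a $W$-tower exists, where $W$ is the coalition's weight in the nonunique-winner model and one less in the unique-winner model. Let the non-manipulators have weights $w_1\ge w_2\ge w_3$, adding voters of weight $0$ if necessary. The number $\lambda=w_2+w_3-w_1$ is a level. On each pair of candidates two voters agree, so $G_t$ is semicomplete for $t\le\lambda$. An edge that the first voter opposes has margin at most $\lambda$, so $G_t$ is acyclic for $t>\lambda$.

If $t>\lambda$ and some $(t,W)$-core $A$ exists, then $\{c\}$ is also such a core. Indeed, an edge $(y,c)$ of $G_{t+2W}$ would force $y\in A$ and thereby close a cycle in $G_t$. So a $W$-tower exists exactly if no edge of $G_{\lambda+2+2W}$ ends in $c$ and there are nested $(t,W)$-cores for the levels $t\le\lambda$.

Every margin is one of the eight numbers $\pm w_1\pm w_2\pm w_3$. The levels $t\le\lambda$ therefore split into at most $17$ intervals on which the pair $(G_t,G_{t+2W})$ is constant. Start with $Y=X$ and go through these intervals in increasing order, each time replacing $Y$ by the largest core for that interval that is contained in $Y$. As in the proof of Lemma~\ref{lem:algo}, nested cores exist exactly if no step fails. This takes constantly many applications of Lemma~\ref{lem:semi}.
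\end{proof}

Splitting the weights shows that unweighted manipulation is \Pclass-complete with seven non-manipulators. One manipulator suffices for this in the nonunique-winner model, and two suffice in the unique-winner model. With one unweighted manipulator, the unique-winner problem asks whether $\mu=0$ and is only \NL-complete \cite{csar,parkes}. So the difference between the two models that Gaspers {\em et al.} \cite{gaspers} observed for a single manipulator is a difference in complexity, unless $\Pclass=\NL$.

\section{Conclusion}

Unless $\Pclass=\NC$, the polynomial-time algorithm of M\"uller and Kosub \cite{mk} for constructive WCM cannot be replaced by an efficient parallel one. Under the same assumption, a coalition with a fixed share below one third of the total weight gains nothing from a promise that a far lighter coalition would succeed. From one third on, any fixed relative surplus allows winning votes to be found in $\NC^2$. For weighted voters, \Pclass-completeness sets in at four non-manipulators. For unweighted voters, our results give hardness with seven and membership in \NL\ with three, and they leave the numbers in between open.

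\end{document}
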